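\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\sT}{\mathsf T}
\newcommand{\sM}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\Pin}{P^{\mathrm{in}}}
\newcommand{\Pout}{P^{\mathrm{out}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Characterizing Tractable Monte Carlo Planning with Channel Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Planning in a Markov decision process (MDP) with a large state space amounts to solving the Bellman equation from finitely many queries to a model. Tree search has cost exponential in the horizon. Random grids have polynomial cost, but only under strong restrictions on the transition densities. We determine exactly which sets of transition laws permit polynomial cost. Regard the set $\cP$ of possible next-state laws as a noisy channel. For $A$ actions, horizon $H$ and accuracy $\eps$, let $K$ be the largest $k\le H$ such that one use of this channel carries $A^k$ messages, each with success probability at least $(\eps/H)^{1/k}$. We prove that every planner needs $A^{\lfloor K/4\rfloor}/3$ queries, even if each query reveals an entire transition law. Conversely, a single algorithm, which knows neither $\cP$ nor $K$ and uses only rewards, samples and likelihood ratios, runs in time $(A^{K+1}H/\eps)^{O(1)}$. Consequently, randomization breaks the curses of dimensionality and horizon together if and only if a constant fraction of every transition law has polynomially bounded density with respect to one probability measure. The remaining mass may be arbitrary. For Gaussian or discrete memoryless noise, the exponential growth rate of the query complexity in the dimension equals the Shannon capacity. We also characterize planning from samples alone for nonatomic laws, where the total variation diameter of $\cP$ takes the place of its codes.
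\end{abstract}

\section{Introduction}

Model-based reinforcement learning needs a planner, that is, a procedure that turns queries to a model of the environment into values and actions. When the state space is continuous and high-dimensional, deterministic planners suffer from the curse of dimensionality \citep{chow1989}. Two classical uses of randomization avoid it.

The first is tree search. Sparse sampling \citep{kearns2002} draws fresh successors for every state and action that it meets. It applies to every MDP, but its cost is exponential in the horizon, and in the worst case this is unavoidable.

The second is the random grid of \citet{rust1997}. It draws one set of successors and reweights that set for every state and action. Its cost is polynomial in the horizon and the dimension, provided that the transition densities are polynomially bounded and regular. \citet{bray2022} showed that this class is very narrow: all but a vanishing fraction of the state variables must behave almost like independent uniform noise. His theorem concerns Rust's assumptions, and does not limit other algorithms. The basic question has therefore remained open:
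{\it for which sets of transition laws can some randomized algorithm plan at a cost polynomial in the dimension, the horizon and the inverse accuracy?}

We answer this question for every set $\cP$ of laws. If $\cP$ contains many laws that can be told apart from a single sample, then the state can record the actions played so far, and a search tree can be hidden in the MDP. We prove that this is the only obstruction. When no such code exists, a short list of transition laws dominates part of every other law. One random grid then estimates the dominated part of the Bellman operator. The remaining part loses mass at each step, so a shallow tree search handles it. The list is learned while planning.

\subsection{Contribution}

We make the following contributions.
\begin{itemize}
\item We introduce the coding depth $K$ of a set of transition laws. It determines the cost of planning up to a polynomial, for every set of laws, number of actions and horizon.
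\item We give one algorithm that attains the upper bound for all sets at once. It needs no metric, smoothness, reference measure or class of value functions.
\item We deduce a necessary and sufficient condition for polynomial tractability and the exact exponent for memoryless noise. We also characterize planning without likelihoods.
\end{itemize}

\begin{theorem}[Informal]
Consider the MDPs whose transition laws lie in $\cP$, and suppose that $\cP$ has a nonatomic member. The number of queries needed to estimate the optimal value within $\eps$ satisfies
\[
\log\Comp\ \asymp\ \underbrace{K\log A}_{\text{largest hidden tree}}+\ \log(AH/\eps),
\]
with absolute constants. For fixed $A$, a sequence $(\cP_d)$ admits planning at cost polynomial in $d$, $H$ and $1/\eps$ if and only if there are a constant $\eta>0$ and probability measures $\mu_d$ such that every $P\in\cP_d$ is a mixture $\eta R+(1-\eta)R'$ with $R\le \mathrm{poly}(d)\,\mu_d$.
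\end{theorem}

\subsection{Related Work}

\paragraph{Random grids.}
The method of \citet{rust1997} was developed further by \citet{szepesvari2001}, and is close to the stochastic mesh of \citet{broadie2004}. \citet{belomestny2025} obtain cost of order $H^9\eps^{-4}$ for Lipschitz densities that are bounded above and below. On unbounded state spaces, the degree of their polynomial in $H$ grows with the dimension. \citet{lev2026} give a graph-based planner that also targets the exponential dependence on the horizon. This line of work gives sufficient conditions. Domination of all transitions by one measure is also called pushforward coverability, and \citet{mhammedi2024} use it together with a realizable value class. Our condition is necessary as well as sufficient, and it includes laws that have no common dominating measure.

\paragraph{Tree search.}
\citet{beck2023} combine tree search with the multilevel Monte Carlo method of \citet{heinrich1998} and \citet{giles2008}. They obtain cost $\eps^{-c}$ for discounted MDPs, where $c$ grows with the effective horizon. See also \citet{syed2023} and \citet{meunier2025}. Our tree estimator is a variant of these schemes. Two recent papers study value estimation at one state under Lipschitz assumptions \citep{cost2026,noise2026}. The second is closest in spirit to this work. It shows that continuity in total variation gives accuracy exponent two, and that a moving atom in the transition law can change this exponent. We make no continuity assumption and track the joint dependence on all parameters.

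\paragraph{Techniques.}
Splitting a kernel into a regular part and a remainder is classical in the theory of Markov chains \citep{doob1953,nummelin1978}. Our greedy construction of codes is a sequential relative of that of \citet{feinstein1954}. The device of restarting when a core set grows, and analyzing the restarts through an idealized run, is taken from \citet{yin2022}. Our lower bounds adapt the tree of \citet{kearns2002} and the combination locks of \citet{krishnamurthy2016}. The upper bound without likelihoods uses the contraction coefficient of \citet{dobrushin1956}.

\subsection{Outlines}
Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:method} describes the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Process}
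The state space $\cX$ is standard Borel, the actions are $[A]=\{1,\dots,A\}$ with $A\ge2$, the horizon is $H\ge2$, and the initial state is $x_1$. Each \emph{triple} $z=(h,x,a)\in[H]\times\cX\times[A]$ has a reward $r_z\in[0,1]$ and a next-state law $P_z$, both measurable in $z$. The optimal values are given by $V^*_{H+1}=0$ and
\[
Q^*_z=r_z+\int V^*_{h+1}\,dP_z,\qquad V_h^*(x)=\max_a Q^*_{(h,x,a)} .
\]
For a nonempty set $\cP$ of probability measures on $\cX$, an MDP is \emph{over $\cP$} if $P_z\in\cP$ for all $z$. An estimate $\widehat v$ is \emph{accurate} if $|\widehat v-V_1^*(x_1)|\le\eps$. Throughout, $0<\eps\le1/64$.

\subsection{Oracles}
We use three oracles, listed in increasing strength.
\begin{itemize}
\item \emph{Sampling oracle.} The planner holds handles to pairs $(h,x)$, starting with $(1,x_1)$, and cannot inspect the state behind a handle. Given a handle and an action, it may read $r_z$, or draw $y\sim P_z$ and receive a new handle to $(h+1,y)$.
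\item \emph{Likelihood oracle.} In addition, if $y$ was drawn from $P_z$ and $z'$ is an available triple at the same step as $z$, the planner may evaluate $(dP_{z'}/dP_z)(y)$. This denotes the density of the absolutely continuous part. For a model with densities it is their ratio.
\item \emph{Kernel oracle.} The planner knows $\cP$. It may query any triple $z$, and it receives $r_z$ and the whole measure $P_z$.
\end{itemize}
Let $\Comp=\Comp(\cP,A,H,\eps)$ be the least $n$ such that some randomized planner, making at most $n$ kernel queries, is accurate with probability at least $2/3$ on every MDP over $\cP$. Define $\Comp_{\rm s}$ in the same way for the sampling oracle. Running time counts oracle calls, random choices and arithmetic operations at unit cost.

\subsection{Channel Codes}

\begin{definition}[Code size]
A $\theta$-code of size $M$ in $\cP$ consists of laws $P_1,\dots,P_M\in\cP$, not necessarily distinct, and disjoint measurable sets $D_1,\dots,D_M$ with $P_i(D_i)\ge\theta$ for all $i$. Let $M_\theta(\cP)\in[1,\infty]$ be the supremum of the sizes of $\theta$-codes.
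\end{definition}

\begin{definition}[Coding depth]
The coding depth $K=K(\cP,A,H,\eps)$ is the largest $k\in[H]$ such that
\[
M_{(\eps/H)^{1/k}}(\cP)\ge A^k ,
\]
and is $0$ if there is no such $k$.
\end{definition}

Thus $K$ is the number of actions that a code can store in the state, for as many steps, with overall success probability $\eps/H$. Since $M_\theta$ is nonincreasing in $\theta$, comparing $(\eps/H)^{1/K}$ with any $\theta\in(0,1)$ gives
\begin{equation}\label{eq:K}
K\le\max\Big\{\frac{\log(H/\eps)}{\log(1/\theta)},\ \frac{\log M_\theta(\cP)}{\log A}\Big\}.
\end{equation}

\subsection{Notations}
Logarithms are natural unless a base is shown. We write $u\asymp v$ if $u/v$ lies between two positive absolute constants. For a measure $\nu$, $|\nu|$ is its total mass. For a random variable, $\|\xi\|_q=(\bE|\xi|^q)^{1/q}$. We set $\clip(v)=\min\{H,\max\{0,v\}\}$. Densities of kernels are taken to be jointly measurable, which is possible on a standard Borel space.

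\section{Method}\label{sec:method}

The method splits each transition law into a dominated part and a residual part. Section~\ref{sec:grid} estimates the first on a random grid, and Section~\ref{sec:tree} handles the second by tree search. Section~\ref{sec:anchors} learns the splitting.

\subsection{Dominated Part Estimation}\label{sec:grid}
Fix $L>0$ and, for each step $h$, a possibly empty list of \emph{anchors} $R_{h,1},\dots,R_{h,n_h}\in\cP$. Put $\lambda_h=L\sum_iR_{h,i}$. For $z=(h,x,a)$, let $p$ and $\Lambda$ be densities of $P_z$ and $\lambda_h$ with respect to a common measure. With the convention $0/0=0$, define
\[
E_z=\{p>\Lambda\},\qquad w_z=\frac p\Lambda\,\one\{p\le\Lambda\}\in[0,1].
\]
Then $P_z=\Pin_z+\Pout_z$, where the \emph{dominated part} is $\Pin_z=w_z\lambda_h$ and the \emph{residual part} $\Pout_z$ is the restriction of $P_z$ to $E_z$.

When the anchors are laws of available triples, likelihood ratios suffice to work with this splitting. A draw $y\sim P_z$ lies in $E_z$ exactly when $L\sum_i(dR_{h,i}/dP_z)(y)<1$. At a draw from $R_{h,i}$, the ratio $p/\Lambda$ equals $(dP_z/dR_{h,i})/(L\sum_j dR_{h,j}/dR_{h,i})$.

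For $h<H$ with $n_h\ge1$, we draw grid points $Y_{h+1,1},\dots,Y_{h+1,N}$ independently from $\lambda_h/|\lambda_h|$. Each receives a label $Z_{h+1,i}\in[0,H]$ that estimates its value. The \emph{augmented reward} is
\begin{equation}\label{eq:g}
g_z=r_z+\frac{|\lambda_h|}N\sum_{i=1}^Nw_z(Y_{h+1,i})\,Z_{h+1,i}.
\end{equation}
If $h=H$ or $n_h=0$, we set $g_z=r_z$. The states at which \eqref{eq:g} will be evaluated are generated independently of the grid at step $h+1$, so the choice of versions of the densities is immaterial.

\subsection{Value Estimation}\label{sec:tree}
The labels come from the depth-$j$ problem with rewards $g_z$ and kernels $\Pout_z$. Its values are $W_h^0=W_{H+1}^j=0$ and
\begin{equation}\label{eq:W}
W_h^j(x)=\clip\max_a\Big\{g_z+\int W_{h+1}^{j-1}\,d\Pout_z\Big\},\qquad z=(h,x,a).
\end{equation}
We estimate $W_h^j(x)$ by a randomized procedure $\sT_h^{j,\ell}(x)$, where $\ell$ is an accuracy level. It returns $0$ if $j=0$, $\ell=0$ or $h=H+1$. Otherwise it \emph{examines} each triple $z=(h,x,a)$ by computing $g_z$ and
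\begin{equation}\label{eq:I}
\widehat I_z=\sum_{s=1}^{\ell}\frac1{16^{\ell-s}}\sum_{i=1}^{16^{\ell-s}}\one\{y_{s,i}\in E_z\}\Big(\sT_{h+1}^{j-1,s}(y_{s,i})-\sT_{h+1}^{j-1,s-1}(y_{s,i})\Big).
\end{equation}
It then returns $\clip\max_a\{g_z+\widehat I_z\}$. The $y_{s,i}$ are fresh draws from $P_z$, and every recursive call uses fresh randomness.

For a depth $k$ and $n=\max\{1,n_1,\dots,n_H\}$, the parameters are
\begin{equation}\label{eq:par}
\zeta=\frac{\eps}{24H},\quad q=\lceil H\log_2A\rceil,\quad N=\Big\lceil\frac{16qLnH^2}{\zeta^2}\Big\rceil,\quad \ell=\Big\lceil\log_2\frac{H(4\sqrt A)^k}{\zeta}\Big\rceil .
\end{equation}

\begin{algorithm}[H]
\caption{Value Estimation with Given Anchors}\label{alg:run}
\begin{algorithmic}[1]
\REQUIRE Anchor lists, $L$, depth $k$, and the parameters \eqref{eq:par}.
\FOR{$h=H-1,\dots,1$ with $n_h\ge1$}
\STATE Draw $Y_{h+1,1},\dots,Y_{h+1,N}$ independently from $\lambda_h/|\lambda_h|$.
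\STATE Set $Z_{h+1,i}=\sT_{h+1}^{k,\ell}(Y_{h+1,i})$ for $i\in[N]$.
\ENDFOR
\STATE Return $\widehat v=\sT_1^{k,\ell}(x_1)$.
\end{algorithmic}
\end{algorithm}

\subsection{Anchor Learning}\label{sec:anchors}
A shallow search suffices only if the residual masses are small. Algorithm~\ref{alg:main} tests this at every examined triple, and makes each failure a new anchor. The counters $\nu$ and $t$ number the attempts and the tests over the whole execution, starting from $1$.

\begin{algorithm}[H]
\caption{Planning with Learned Anchors}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\eps$ and failure probability $\delta\in(0,1)$.
\FOR{$\kappa=1,\dots,H$}
\STATE Empty all lists. Set $\theta_0=(\eps/H)^{1/\kappa}$, $\theta=\sqrt{\theta_0}$, $\beta=(\theta-\theta_0)/3$, $L=2/\beta$ and $k=4\kappa$.
\WHILE{$n_h<2A^\kappa$ for all $h$}
\STATE Attempt $\nu$: run Algorithm~\ref{alg:run} independently $\lceil8\log(4\nu^2/\delta)\rceil$ times.
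\STATE Before each examination of a triple $z$, perform test $t$: take $\lceil\beta^{-2}\log(8t^2/\delta)\rceil$ fresh draws from $P_z$, and let $\widehat u$ be the fraction in $E_z$.
\STATE As soon as some $\widehat u>\theta-\beta$, abandon the attempt and append $P_z$ to the list of its step. If this never happens, return the median of the outputs.
\ENDWHILE
\ENDFOR
\STATE Make a final attempt with empty lists, $k=H$ and no tests. Return its median.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We first analyze Algorithm~\ref{alg:run} for arbitrary fixed anchors and a threshold $\theta\in(0,1)$. Call $z$ \emph{covered} if $|\Pout_z|\le\theta$. The \emph{ideal run} is the run of Algorithm~\ref{alg:run} in which, at every uncovered triple, $r_z$ is replaced by $Q_z^*$, $w_z$ by $0$, and $E_z$ by the empty set. The ideal run is a device of the analysis. It coincides with the actual run as long as no uncovered triple is examined.

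Let $\cF_h$ be generated by the grid points and labels at steps $h,\dots,H$. In the ideal run, define
\[
\overline V_h(y)=\bE\big[\sT_h^{k,\ell}(y)\mid\cF_{h+1}\big],\qquad \xi_z=g_z-r_z-\int\overline V_{h+1}\,d\Pin_z .
\]

\begin{lemma}[Error decomposition]\label{lem:dec}
Suppose that $\bE[\,|\sT_h^{k,\ell}(x)-W_h^k(x)|\mid\cF_{h+1}]\le e_{\rm tree}$ for all $h$ and $x$. Then the output of the ideal run satisfies
\[
\bE|\widehat v-V_1^*(x_1)|\le2H\Big(\underbrace{\sup_z\|\xi_z\|_q}_{\text{Part I}}+\underbrace{e_{\rm tree}}_{\text{Part II}}+\underbrace{H\theta^k}_{\text{Part III}}\Big).
\]
\end{lemma}

Part I is the error of the grid, Part II is the error of the tree estimator, and Part III comes from stopping the search at depth $k$.

\subsection{Error Bound for Dominated Part Estimation}

\begin{lemma}\label{lem:grid}
With the parameters \eqref{eq:par}, $\|\xi_z\|_q\le\zeta$ for every $z$.
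\end{lemma}

The grid size is proportional to the number of anchors. The next lemma controls that number by extracting a code from any long list.

\begin{lemma}[Anchors form a code]\label{lem:code}
Let $R_1,\dots,R_n\in\cP$ have densities $\rho_1,\dots,\rho_n$ with respect to a common measure, and put $F_i=\{\rho_i>L\sum_{j<i}\rho_j\}$. If $R_i(F_i)\ge\theta_0+2/L$ for every $i$, then $n\le2M_{\theta_0}(\cP)$.
\end{lemma}

\subsection{Error Bound for Value Estimation}

\begin{lemma}\label{lem:tree}
For fixed grid points and labels, and all $h,j,\ell,x$,
\[
\|\sT_h^{j,\ell}(x)-W_h^j(x)\|_2\le H(4\sqrt A)^j2^{-\ell}.
\]
The evaluation involves at most $(4A)^j32^\ell$ calls of $\sT$, and at most as many draws.
\end{lemma}

\begin{theorem}\label{thm:run}
If $\theta^k\le(\eps/H)^2$, then the ideal run is accurate with probability at least $3/4$. Any run examines at most $32AHN(H/\zeta)^5(8A)^{4k}$ triples.
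\end{theorem}

\subsection{Main Results}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $c$ such that the following holds for every $\cP$ and every MDP over $\cP$. With probability at least $1-\delta$, Algorithm~\ref{alg:main}, using the likelihood oracle, returns an accurate estimate in time at most
\[
\big(A^{K+1}H/\eps\big)^{c}\log^2(2/\delta).
\]
\end{theorem}

\begin{theorem}[Information-theoretic lower bound]\label{thm:lower}
For every $\cP$,
\[
\Comp\ge\tfrac13\max\big\{A^{\lfloor K/4\rfloor},\,AH\big\}.
\]
If $\cP$ has a nonatomic member, then also $\Comp\ge1/(7\eps)$, and
\[
\log\Comp\asymp K\log A+\log(AH/\eps).
\]
\end{theorem}

\begin{remark}
The lower bound allows full knowledge of $\cP$, queries at arbitrary states and unlimited computation. The upper bound uses none of these, so together they help by at most a polynomial.

The upper bound also yields a policy. At each visited $(h,x)$, estimate every $Q^*_{(h,x,a)}$ within $\eps'=\eps/(4H)$, with failure probability $\eps/(2AH^2)$, and act greedily. To estimate this quantity, freeze the first action and pad the horizon with zero rewards. The expected loss is at most $\eps/H$ per step, so the policy is $\eps$-optimal. Since $\eps'/H\ge(\eps/H)^2$, the coding depth at accuracy $\eps'$ is at most $2K+1$.
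\end{remark}

The two theorems answer the question in the introduction.

\begin{theorem}[Polynomial tractability]\label{thm:tract}
Fix $A$, and let $\cP_d$ be a set of laws on $\cX_d$ for each $d\ge1$. The following are equivalent. In each statement, the constants do not depend on $d$, $H$ or $\eps$.
\begin{enumerate}
\item[(i)] For some $c$, $\Comp(\cP_d,A,H,\eps)\le(dH/\eps)^c$.
\item[(ii)] For some $c$, on every MDP over $\cP_d$, Algorithm~\ref{alg:main} with $\delta=1/3$ returns an accurate estimate in time $(dH/\eps)^c$ with probability at least $2/3$.
\item[(iii)] For some $\theta\in(0,1)$ and $c$, $M_\theta(\cP_d)\le(2d)^c$.
\item[(iv)] For some $\eta\in(0,1)$, some $c$ and some probability measures $\mu_d$, every $P\in\cP_d$ equals $\eta R+(1-\eta)R'$ for probability measures $R,R'$ with $R\le(2d)^c\mu_d$.
\end{enumerate}
Conditions (iii) and (iv) also characterize polynomial query complexity and polynomial time for stationary $\gamma$-discounted MDPs, with $1/(1-\gamma)$ in place of $H$.
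\end{theorem}

\begin{remark}\label{rem:ex}
If $P\le C\mu$ for all $P\in\cP$ and a probability measure $\mu$, then $M_\theta\le C/\theta$. The same holds if $\cP$ spans a linear space of dimension $C$, because the substochastic matrix $(P_i(D_j))$ has trace at most its rank. In both cases $A^K\le CH/\eps$.

Condition (iv) is much weaker. It is a quantitative one-step form of Doeblin's condition, as formulated by \citet[Chapter V]{doob1953}. For example, on $[0,1]^d$ let each transition have Lebesgue density at most $C\ge2$ with probability $\eta$, and let it be an arbitrary deterministic move otherwise. These laws have no common $\sigma$-finite dominating measure, and the process need not mix. Every coordinate may depend strongly on the past, in contrast with the class analyzed by \citet{bray2022}. Yet $M_{1-\eta/2}\le2C$, so by \eqref{eq:K} the running time is polynomial in $C$ and $(H/\eps)^{(\log A)/\eta}$. In the other direction, Theorem~\ref{thm:tract} shows that no algorithm can do without Rust's density bound on some constant fraction of the mass.
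\end{remark}

For memoryless noise, we obtain the exact exponent.

\begin{theorem}[Shannon capacity is the exponent]\label{thm:shannon}
For every $\cP$ and an absolute constant $c$,
\begin{equation}\label{eq:linear}
\Comp\le M_{1/4}(\cP)\,(H/\eps)^{c\log A}.
\end{equation}
Moreover, consider either of the following sequences.
\begin{enumerate}
\item[(a)] $\cP_d$ is the set of output laws of $d$ independent uses of a channel with finite alphabets and capacity $\mathsf C$ nats.
\item[(b)] $\cP_d=\{\mathcal N(m,\sigma^2I_d):\|m\|_2^2\le d\}$, and $\mathsf C=\frac12\log(1+\sigma^{-2})$.
\end{enumerate}
Fix $A$ and $\eps$, and let $H_d/d\to\infty$ with $\log H_d=o(d)$. Then
\[
\lim_{d\to\infty}\frac1d\log\Comp(\cP_d,A,H_d,\eps)=\mathsf C .
\]
\end{theorem}

Finally, we determine what is lost without likelihoods. Let
\[
\tau=\sup_{P,P'\in\cP}\ \sup_D|P(D)-P'(D)|
\]
be the total variation diameter of $\cP$. Let $K_{\rm s}$ be the largest $k\in[H]$ with $\tau^k\ge\eps/H$, or $0$ if there is none.

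\begin{theorem}[Planning from samples alone]\label{thm:samples}
If every member of $\cP$ is nonatomic, then
\[
\log\Comp_{\rm s}\asymp K_{\rm s}\log A+\log(AH/\eps).
\]
\end{theorem}

\begin{remark}
Without likelihoods, two nearly singular laws already make planning hard. With likelihoods, hardness requires a large code. For instance, let $\cP$ consist of the uniform laws on $[0,1/2]$ and $[1/2,1]$. Then $\tau=1$, so the sampling oracle requires $A^{\Omega(H)}$ calls. By Remark~\ref{rem:ex}, the likelihood oracle allows time $(AH/\eps)^{O(1)}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The cost of planning over a set of transition laws is determined, up to a polynomial, by the deepest tree that its codes can support. This identifies exactly when randomization gives polynomial cost, and one algorithm achieves polynomial cost in all such cases.

Two limitations remain. First, the absolute constants in our general upper and lower exponents differ, and we have not optimized them. Second, the characterization covers assumptions on the set of transition laws. Assumptions on how the law or the reward varies with the state define smaller classes. The upper bounds still apply to those classes, but the lower bounds need not.

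\appendix
\section*{Appendix}
Appendices~\ref{app:grid} and~\ref{app:tree} analyze the two parts of the method. Appendix~\ref{app:main} proves the main results, and Appendix~\ref{app:aux} states the classical facts that we use.

\section{Bounds on Dominated Part Estimation}\label{app:grid}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
If $h=H$ or $n_h=0$, then $\xi_z=0$. Otherwise condition on $\cF_{h+2}$. The variables $|\lambda_h|w_z(Y_{h+1,i})Z_{h+1,i}$ are then i.i.d.\ and lie in $[0,b]$, where $b=LnH$. Their mean is $\int\overline V_{h+1}\,d\Pin_z\le H$, so their variance is at most $bH$.

Put $f(t)=\sqrt{2bHt/N}+bt/N$. Lemma~\ref{lem:bern} gives $\bP(|\xi_z|>f(t))\le2e^{-t}$. Hence $|\xi_z|$ is stochastically dominated by $f(\log2+X)$, where $X$ is standard exponential. Since $\|\log2+X\|_q\le1+(q!)^{1/q}\le2q$,
\[
\|\xi_z\|_q\le2\sqrt{\frac{qbH}{N}}+\frac{2qb}{N}\le\frac\zeta2+\frac{\zeta^2}{8H}\le\zeta.\qedhere
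\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
The sets $D_i=F_i\setminus\bigcup_{j>i}F_j$ are disjoint. On $F_j$ we have $\sum_{i<j}\rho_i\le\rho_j/L$. Therefore
\[
\sum_iR_i(F_i\setminus D_i)\le\sum_j\sum_{i<j}R_i(F_j)\le\sum_j\frac{R_j(F_j)}L\le\frac nL .
\]
So at least $n/2$ indices satisfy $R_i(F_i\setminus D_i)\le2/L$. For these indices $R_i(D_i)\ge\theta_0$, and they form a $\theta_0$-code.
\end{proof}

\section{Bounds on Value Estimation}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
We use induction on $j$. If $j=0$ or $h=H+1$, the error is zero. If $\ell=0$, it is at most $H$. In these cases there is one call and no draw.

Otherwise put $b=H(4\sqrt A)^{j-1}$ and $I_z=\int W_{h+1}^{j-1}\,d\Pout_z$. The expectation of \eqref{eq:I} telescopes to $\int\bE\,\sT_{h+1}^{j-1,\ell}(y)\,\Pout_z(dy)$. Hence $|\bE\widehat I_z-I_z|\le b2^{-\ell}$. Both calls in a summand of level $s$ estimate the same number $W_{h+1}^{j-1}(y_{s,i})$, so that summand has $L^2$ norm at most $3b2^{-s}$. By independence,
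\[
\operatorname{Var}(\widehat I_z)\le\sum_{s=1}^\ell\frac{9b^24^{-s}}{16^{\ell-s}}\le12\,b^24^{-\ell}.
\]
The clipped maximum is $1$-Lipschitz in the supremum norm. Thus
\[
\bE|\sT_h^{j,\ell}(x)-W_h^j(x)|^2\le\sum_a\bE|\widehat I_z-I_z|^2\le13A\,b^24^{-\ell}\le\big(4\sqrt A\,b\,2^{-\ell}\big)^2.
\]

For the cost, count two recursive calls for every draw. The number of calls is then at most
\[
1+A(4A)^{j-1}\sum_{s=1}^\ell16^{\ell-s}(32^s+32^{s-1})\le1+3A(4A)^{j-1}32^\ell\le(4A)^j32^\ell .
\]
This count also bounds the number of draws.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
In the ideal run, every triple satisfies $|\Pout_z|\le\theta$, $|\Pin_z|+|\Pout_z|\le1$ and
\[
Q_z^*=g_z^*+\int V^*_{h+1}\,d\Pout_z,\qquad\text{where }\ g_z^*=r_z+\int V_{h+1}^*\,d\Pin_z\ge0 .
\]
Define the deterministic functions $U_h^j$ by \eqref{eq:W} with $g^*$ in place of $g$. Induction on $j$ gives $0\le V_h^*-U_h^j\le H\theta^j$. Put
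\[
\Delta_h=\sup_{x}\max_{0\le j\le k}\|W_h^j(x)-U_h^j(x)\|_q,\qquad S=\sup_z\|\xi_z\|_q+e_{\rm tree}+H\theta^k .
\]
Since $g=g^*$ at step $H$, we have $\Delta_H=0$.

Let $h<H$. Comparing $\overline V_{h+1}$ in turn with $W_{h+1}^k$, $U_{h+1}^k$ and $V^*_{h+1}$ gives, for every $y$,
\[
\|\overline V_{h+1}(y)-V_{h+1}^*(y)\|_q\le e_{\rm tree}+\Delta_{h+1}+H\theta^k .
\]
For $1\le j\le k$, we have $|W_h^j(x)-U_h^j(x)|\le\max_aX_a$, where
\[
X_a=|\xi_z|+\int|\overline V_{h+1}-V_{h+1}^*|\,d\Pin_z+\int|W_{h+1}^{j-1}-U_{h+1}^{j-1}|\,d\Pout_z .
\]
The two measures are deterministic, and their masses sum to at most one. Minkowski's integral inequality therefore gives $\|X_a\|_q\le S+\Delta_{h+1}$. Since $\max_aX_a^q\le\sum_aX_a^q$,
\[
\Delta_h\le A^{1/q}(S+\Delta_{h+1}).
\]
Our choice of $q$ ensures $A^{H/q}\le2$, so $\Delta_1\le2(H-1)S$. Finally,
\[
\bE|\widehat v-V_1^*(x_1)|\le e_{\rm tree}+\Delta_1+H\theta^k\le2HS.\qedhere
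\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
By Lemma~\ref{lem:tree} and \eqref{eq:par}, we may take $e_{\rm tree}=\zeta$. Also $H\theta^k\le\eps^2/H\le\zeta$. By Lemmas~\ref{lem:dec} and~\ref{lem:grid}, the expected error is at most $6H\zeta=\eps/4$. Markov's inequality gives the first claim.

A run makes at most $HN$ top-level calls. Each generates at most
\[
(4A)^k32^\ell\le32(H/\zeta)^5\big(4A(4\sqrt A)^5\big)^k\le32(H/\zeta)^5(8A)^{4k}
\]
calls, and each call examines at most $A$ triples.
\end{proof}

\section{Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a test \emph{good} if $\big|\widehat u-|\Pout_z|\big|\le\beta$. By Hoeffding's inequality, test $t$ is not good with conditional probability at most $\delta/(4t^2)$. So all tests are good with probability at least $1-\delta/2$.

\emph{Accuracy.} Condition on the history before attempt $\nu$, which fixes the anchors. Couple each run of this attempt with an ideal run that uses the same randomness and performs no tests. Since $\theta^k=(\eps/H)^2$, Theorem~\ref{thm:run} applies. By Hoeffding's inequality, the median of $m$ ideal runs is inaccurate with probability at most $e^{-m/8}\le\delta/(4\nu^2)$. If the attempt is completed and its tests are good, then every examined triple was covered. In that case the actual and ideal outputs coincide.

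In the final attempt, $g=r$ and $\Pout_z=P_z$, so $W_1^H=V_1^*$. By Lemma~\ref{lem:tree}, each run is accurate with probability at least $3/4$, and the same bound on the median holds. Summing over $\nu$, with probability at least $1-\delta$ all tests are good and the output is accurate.

\emph{Running time.} Suppose that all tests are good. When an anchor is appended, its residual mass with respect to the earlier anchors in its list exceeds
\[
\theta-2\beta=\theta_0+2/L .
\]
By Lemma~\ref{lem:code}, every list has at most $2M_{\theta_0}(\cP)$ members. If $K<H$, then $M_{\theta_0}(\cP)<A^\kappa$ for $\kappa=K+1$, so the algorithm returns in that stage at the latest. If $K=H$, it returns in the final attempt at the latest.

Consider a stage $\kappa\le K+1$. We have $\theta\ge\sqrt{\eps/H}$ and $1-\theta\ge1-e^{-1/\kappa}\ge1/(2H)$. Hence $1/\beta=3/(\theta(1-\theta))$ and $L$ are polynomial in $H/\eps$. There are at most $2HA^\kappa$ attempts, and $n\le2A^\kappa$. So $N$ is polynomial in $A^\kappa H/\eps$. By Theorem~\ref{thm:run} with $k=4\kappa$, so are the numbers of examined triples and of draws in one run.

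Computing $g_z$ takes $O(Nn)$ operations, and deciding whether a draw lies in $E_z$ takes $O(n)$. The repetitions and the tests each contribute one factor $\log(2/\delta)$, apart from polynomial factors. The final attempt is reached only if $K=H$, and it costs $(A^HH/\eps)^{O(1)}\log(2/\delta)$. Summing over the stages proves the bound.
\end{proof}

The lower bounds use two lemmas. The first is standard.

\begin{lemma}\label{lem:needle}
Let $\sM_0,\dots,\sM_m$ be MDPs over $\cP$. Suppose that $\sM_0$ has optimal value $0$ and that the others have optimal value above $2\eps$. If each kernel query distinguishes $\sM_0$ from at most one other $\sM_J$, then $\Comp\ge m/3$.
\end{lemma}

\begin{proof}
Suppose that a valid planner makes fewer than $m/3$ queries. Then there is a $J$ such that, on $\sM_0$, it makes a query distinguishing $\sM_J$ with probability less than $1/3$. On $\sM_0$ its output is at most $\eps$ with probability at least $2/3$. So on $\sM_J$ its output is at most $\eps$, and hence inaccurate, with probability greater than $1/3$. This is a contradiction.
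\end{proof}

\begin{lemma}[Codes hide trees]\label{lem:embed}
Let $k,w\ge1$ be integers such that
\[
M_\theta(\cP)\ge A^k\qquad\text{and}\qquad\lfloor H/(k+w)\rfloor\,w\,\theta^{k+w}>2\eps .
\]
Then $\Comp\ge A^k/3$.
\end{lemma}

\begin{proof}
Index a $\theta$-code $(P_v,D_v)$ by the words $v\in[A]^k$. Enlarge one set so that the $D_v$ partition $\cX$, and let $v(x)$ be the word with $x\in D_{v(x)}$. Divide time into periods of $k+w$ steps.

At step $i\le k$ of a period, action $a$ in state $x$ leads to the law $P_{v'}$, where $v'$ is $v(x)$ with its $i$th letter replaced by $a$. At all other steps the law is $P_{v(x)}$. In $\sM_0$ all rewards vanish. For $J\in[A]^k$, the MDP $\sM_J$ has reward $\one\{v(x)=J\}$ in the last $w$ steps of each complete period, and zero elsewhere.

Consider the policy that plays $J_i$ at step $i\le k$ of each period. From any starting state, with probability at least $\theta^{k+w}$ every transition of the period lands in the decoding set of the word that was sent. The period then yields reward $w$. So $\sM_J$ has value above $2\eps$. A query at state $x$ distinguishes $\sM_0$ only from $\sM_{v(x)}$, and Lemma~\ref{lem:needle} applies.
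\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound $A^{\lfloor K/4\rfloor}/3$ is trivial if $K<4$. Otherwise $H\ge4$, so $H/\eps\ge256$. Take $\theta=(\eps/H)^{1/K}$ and $k=w=\lfloor K/4\rfloor$. Then $M_\theta\ge A^k$ and
\[
\lfloor H/(2k)\rfloor\,k\,\theta^{2k}\ge\frac H4\sqrt{\eps/H}\ge4\eps ,
\]
so Lemma~\ref{lem:embed} applies.

For the other bounds, let every transition have one fixed law $P\in\cP$, and apply Lemma~\ref{lem:needle}. Placing reward $1$ on a single pair $(h,a)$ gives $\Comp\ge AH/3$. If $P$ is nonatomic, partition $\cX$ into $m=\lceil1/(2\eps)\rceil-1$ sets of probability $1/m>2\eps$. Placing reward $1$ on one of these sets at step $2$ gives $\Comp\ge m/3\ge1/(7\eps)$.

In the nonatomic case $\Comp\ge9$, so the three bounds show that $A^K$, $AH$ and $1/\eps$ are each at most a fixed power of $\Comp$. For the reverse inequality, simulate Algorithm~\ref{alg:main} with $\delta=1/3$ by the kernel oracle, and stop it at the time bound of Theorem~\ref{thm:upper}.
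\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tract}]
\emph{(iii)$\Rightarrow$(ii)$\Rightarrow$(i).} By \eqref{eq:K}, $A^K\le\max\{(H/\eps)^{\log A/\log(1/\theta)},(2d)^c\}$. Apply Theorem~\ref{thm:upper}, and then simulate the algorithm by the kernel oracle.

\emph{(i)$\Rightarrow$(iii).} Put $\theta=2^{-1/(4c)}$, and let $k\ge1$ satisfy $A^k\le M_\theta(\cP_d)$. Lemma~\ref{lem:embed} with $w=1$, $H=k+1$ and $\eps=\theta^{k+1}/64$ gives
\[
A^k/3\le(64d)^c(k+1)^c2^{(k+1)/4}\le c'(64d)^cA^{k/2},
\]
where $c'$ depends only on $c$. So every such $A^k$ is bounded by a fixed polynomial in $d$, and hence so is $M_\theta(\cP_d)$.

\emph{(iii)$\Rightarrow$(iv).} Put $\eta=(1-\theta)/2$ and $L=2/\eta$. Start with an empty list. While some member of $\cP_d$ has residual mass above $1-\eta=\theta+2/L$, append it. By Lemma~\ref{lem:code}, this stops with $1\le n\le2M_\theta(\cP_d)$ anchors. Let $\mu_d$ be their average. Every $P\in\cP_d$ now has $|\Pin|\ge\eta$. Hence $R=\Pin/|\Pin|$ satisfies $\eta R\le P$ and $R\le(Ln/\eta)\mu_d$.

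\emph{(iv)$\Rightarrow$(iii).} If $P(D)\ge1-\eta/2$, then $R(D)\ge1/2$, so $\mu_d(D)\ge(2d)^{-c}/2$. Decoding sets are disjoint, so $M_{1-\eta/2}(\cP_d)\le2(2d)^c$.

\emph{Discounted MDPs.} Put $\Gamma=1/(1-\gamma)$. Using rewards $\gamma^{h-1}r$ and horizon $H=\lceil\Gamma\log(2\Gamma/\eps)\rceil$ changes the value by at most $\eps/2$. So (iii) gives polynomial time.

Conversely, suppose that $(d\Gamma/\eps)^c$ queries suffice. Take $\gamma=\theta=2^{-1/(4c)}$, and let $k\ge1$ satisfy $A^{k+1}\le M_\theta(\cP_d)$. Assign a separate codeword to each node of the $A$-ary tree of depth $k$. We may arrange that the decoding sets partition $\cX$ and that $x_1$ decodes to the root. Action $a$ sends the codeword of the $a$th child of the decoded node, and a leaf sends its own codeword. Reward $1$ on the decoding set of one leaf gives value at least $(\gamma\theta)^k$. With $\eps=(\gamma\theta)^k/64$, the proof of Lemma~\ref{lem:needle} gives
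\[
A^k/3\le(64d\Gamma)^c2^{k/2}.
\]
As before, this implies (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shannon}]
We may assume that $M_{1/4}(\cP)<\infty$. Take $L=8$, and append members of $\cP$ with residual mass above $1/2$ until none is left. This needs no queries, because $\cP$ is known. By Lemma~\ref{lem:code}, it yields $n\le2M_{1/4}(\cP)$ anchors.

Use this list at every step, with $\theta=1/2$ and $k=\lceil2\log_2(H/\eps)\rceil$. Every triple is covered, so Algorithm~\ref{alg:run} equals its ideal run. It needs one kernel query per examined triple, and $N$ is linear in $n$. Theorem~\ref{thm:run} gives \eqref{eq:linear}.

By \eqref{eq:linear} and Lemma~\ref{lem:coding}(b), the upper limit of $d^{-1}\log\Comp$ is at most $\mathsf C$. For the lower limit, let $0<\varrho<\mathsf C$ and take $\alpha$ from Lemma~\ref{lem:coding}(a). Put $\theta=1-e^{-\alpha d}$, $k=\lfloor\varrho d/\log A\rfloor$ and $w=1$. Then $\theta^{k+1}\to1$, and $k+1\le H_d$ for large $d$. Lemma~\ref{lem:embed} gives $\Comp\ge e^{\varrho d}/(3A)$ for large $d$. Now let $\varrho\uparrow\mathsf C$.
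\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
\emph{Upper bound.} With empty anchor lists, $\sT$ needs only the sampling oracle, and the clipping in \eqref{eq:W} is inactive. If $K_{\rm s}=H$, apply Lemma~\ref{lem:tree} to $W_1^H=V_1^*$. Otherwise put $k=2(K_{\rm s}+1)$, so that $\tau^k\le(\eps/H)^2$.

Write $\operatorname{osc}f=\sup f-\inf f$. The integrals $\int f\,dP$, for $P\in\cP$, lie in an interval of length at most $\tau\operatorname{osc}f$. Induction on $j$ therefore gives $\operatorname{osc}(V_h^*-W_h^j)\le H\tau^j$. Sample any trajectory $x_1,\dots,x_{H+1}$. The function $V^*_{h+1}-W_{h+1}^k$ is everywhere within $H\tau^k$ of its value at $x_{h+1}$. One Bellman step gives
\[
\big|V_h^*(x_h)-W_h^{k+1}(x_h)-V_{h+1}^*(x_{h+1})+W_{h+1}^k(x_{h+1})\big|\le H\tau^k .
\]
Summing over $h$ shows that $V_1^*(x_1)$ is within $\eps^2$ of
\[
\sum_{h=1}^H\big(W_h^{k+1}(x_h)-W_{h+1}^k(x_{h+1})\big).
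\]
Estimate each of the $2H$ terms by $\sT$ with $L^2$ error $\zeta$. The expected total error is at most $\eps^2+\eps/12<\eps/3$, and the cost is $(A^{K_{\rm s}+1}H/\eps)^{O(1)}$. Markov's inequality completes this direction.

\emph{Lower bound.} Since $\Comp_{\rm s}\ge\Comp$, the bounds $AH/3$ and $1/(7\eps)$ hold. It remains to prove that $\Comp_{\rm s}\ge A^k/3$ when $k=\lfloor K_{\rm s}/4\rfloor\ge1$. In this case $H/\eps\ge256$ and $\tau^{2k}\ge\sqrt{\eps/H}$. So we can choose $P,P'\in\cP$ at total variation distance $\tau_0$ with $H\tau_0^{2k}/6>2\eps$. Write
\[
P=S+\tau_0P_+,\qquad P'=S+\tau_0P_-,\qquad S=P\wedge P',
\]
and choose $G$ with $P_+(G)=1$ and $P_-(G)=0$. Since $P_+$ is nonatomic, there is a measurable $a^*:\cX\to[A]$ that is uniformly distributed under $P_+$.

Divide time into periods with positions $0,\dots,2k$. We define $\sM_0$ and $\sM_1$ on each complete period as follows.
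\begin{itemize}
\item At position $0$, the law is $P'$ in $\sM_0$ and $P$ in $\sM_1$.
\item At positions $1,\dots,k$, the law is $P$ if $x\in G$ and $a=a^*(x)$, and $P'$ otherwise.
\item At positions $k+1,\dots,2k$, the law is $P$ if $x\in G$, and $P'$ otherwise. The reward is $\one\{x\in G\}$.
\end{itemize}
All other rewards are zero, and all remaining laws are $P'$.

Under any policy, let $\pi_i$ be the probability of being in $G$ at position $i$ of a given period. In $\sM_b$ we have $\pi_1=P'(G)+b\tau_0$ and $\pi_{i+1}\le P'(G)+\tau_0\pi_i$, with equality for the policy $a^*$. So $a^*$ is optimal in both MDPs, and their values differ by
\[
\Big\lfloor\frac H{2k+1}\Big\rfloor\sum_{i=k+1}^{2k}\tau_0^i\ge\frac H6\tau_0^{2k}>2\eps .
\]

Run a planner with $n$ calls on $\sM_0$. Independently of this run, give each handle its own $\omega\sim P_+$ and uniform $U\in[0,1]$. We attach a \emph{shadow state} to each handle, starting from $x_1$. At each draw, compare the law of the parent's state in $\sM_0$ with the law of its shadow in $\sM_1$. If they agree, the new shadow equals the new state $y$. If they differ, the new shadow is $y$ when $U\le(dS/dP')(y)$. Otherwise it is $\omega$, and we call the handle \emph{split}.

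Almost surely, a split handle has its shadow in $G$ and its state outside $G$. By induction, whenever the two laws differ, they are $P'$ for the state and $P$ for the shadow. The new shadow then has conditional law $S+\tau_0P_+=P$. Hence the shadows form a run of the planner on $\sM_1$, up to the first time that it reads a reward on which state and shadow disagree.

Such a disagreement requires a split handle at position $k+1$. This in turn requires that, at each of its $k$ ancestors in positions $1,\dots,k$, the action taken equals $a^*(\omega)$ for that ancestor's $\omega$. Given the run on $\sM_0$, this has probability $A^{-k}$ for each handle. So the two runs can be coupled to give the same output with probability at least $1-nA^{-k}$.

For a valid planner, both outputs are accurate with probability at least $1/3$, and then they differ. Therefore $nA^{-k}\ge1/3$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

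\begin{lemma}[{\citealp[Theorems 2.8 and 2.10]{boucheron2013}}]\label{lem:bern}
Let $\overline X$ be the average of $N$ i.i.d.\ variables in $[0,b]$ with mean $m$ and variance at most $v$. For $t>0$, Hoeffding's inequality bounds each of $\bP(\overline X-m\ge t)$ and $\bP(\overline X-m\le-t)$ by $e^{-2Nt^2/b^2}$. Bernstein's inequality gives
\[
\bP\big(|\overline X-m|>\sqrt{2vt/N}+bt/N\big)\le2e^{-t}.
\]
\end{lemma}

\begin{lemma}[Coding theorem and strong converse; \citealp{wolfowitz1957,shannon1959,gallager1968}]\label{lem:coding}
Let $\cP_d$ and $\mathsf C$ be as in Theorem~\ref{thm:shannon}.
\begin{enumerate}
\item[(a)] For every $0<\varrho<\mathsf C$, there is $\alpha>0$ such that $M_{1-e^{-\alpha d}}(\cP_d)\ge e^{\varrho d}$ for all large $d$.
\item[(b)] For every $\theta\in(0,1)$, $\limsup_{d\to\infty}d^{-1}\log M_\theta(\cP_d)\le\mathsf C$.
\end{enumerate}
\end{lemma}

\end{document}
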